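# Scaling Exponents for Arbitrarily Shortened and Punctured Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether shortening and puncturing can make polar codes approach capacity faster under successive-cancellation (SC) decoding. We allow arbitrary patterns, applied to the codeword or inside the recursion, and arbitrary pairings of bits at each step. First, on every binary-input memoryless symmetric channel with capacity strictly between 0 and 1, any such code of length $M$ with SC block error probability bounded away from 1 has gap to capacity $\Omega(M^{-1/3.6})$. This improves the lower bound of 3.579 on the scaling exponent even for seminal polar codes. Second, on every nontrivial binary erasure channel, shortening and puncturing inside the recursion gives a scaling exponent strictly smaller than the seminal one, with complexity $O(M\log M)$. The improvement is not explicit, and by the first result it is necessarily small.

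## I. Introduction

The length of a polar code [2] is commonly adjusted by shortening or puncturing. Shuval and Tal [1] showed that two particular patterns [3], [4] preserve capacity and the error exponent. Much work goes further and seeks better patterns, or modifies the recursion while keeping the SC decoder; see [5]–[9]. We study how much can be gained in the *scaling exponent*: the number $\mu$ for which the gap to capacity at a fixed error probability decays like $M^{-1/\mu}$.

For seminal polar codes on the binary erasure channel (BEC), $\mu$ is numerically about 3.627 [10] and provably at most 3.639 [11]. The best lower bound we know of is $\mu\ge3.579$, due to Hassani, Alishahi, and Urbanke [10]. It holds for binary-input memoryless symmetric (BMS) channels, for the seminal transform, with reliability measured by a sum of Bhattacharyya parameters. Exponents near 2 are attained by large kernels [12], [13], whose decoders use more complicated local computations.

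Section II defines *rewired polar codes*. They include the codes obtained from a seminal transform of any length by any shortening and puncturing pattern, as well as those with the permutations and skipped operations of [7]. *Recursively shortened and punctured* (RSP) codes are the rewired codes that use no permutations.

**Theorem 1.** *Let $W$ be a BMS channel with $0<I(W)<1$, and fix $P_e<1$. There exist $c>0$ and $M_0$ such that every rewired polar code of length $M\ge M_0$ with SC block error probability at most $P_e$ has rate*
$$R\le I(W)-c\,M^{-1/3.6}.$$

One might now expect the seminal transform to have the best exponent in this class. It does not.

**Theorem 2.** *There exist constants $3.6<\mu_1<\mu_2$ such that the following hold on $\mathrm{BEC}(\epsilon)$, for every $0<\epsilon<1$.*

*(a) For all $M$ large enough there is an RSP code of length $M$, depending on $\epsilon$, with rate at least $1-\epsilon-M^{-1/\mu_1}$ and SC block error probability at most $1/M$. Encoding and decoding take $O(M\log M)$ operations.*

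*(b) Fix $P_e<1$. For all $N=2^n$ large enough, a seminal polar code of length $N$ with any information set and SC block error probability at most $P_e$ has rate at most $1-\epsilon-N^{-1/\mu_2}$.*

By [11], $\mu_2\le3.639$. Neither theorem uses the scaling assumption of [10], under which [9] analyzes its stitched codes. We do not determine the optimal exponent. We also leave open whether one pattern, applied only to the codeword, can beat the seminal exponent.

The proofs borrow several ideas. The norm inequality in Lemma 4 is modeled on Boppana's lower bound for amplification by read-once formulas [14]. Test functions, and the use of concavity to pass from the BEC to other channels, follow [10], [11]. Lemma 6 is a blowing-up argument [15]. Choosing a different kernel at each node appears in [13].

## II. The Rewired Transforms

### A. Transforms and Codes

A *step* acts on a binary word of length $k\ge2$. It selects disjoint pairs of positions and labels each remaining position '$-$' or '$+$'. It produces two words:

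- The *minus word* contains $x_i\oplus x_j$ for each pair $(i,j)$, and the bits labeled '$-$'.
- The *plus word* contains $x_j$ for each pair $(i,j)$, and the bits labeled '$+$'.

We require both words to be nonempty. A *rewired transform* of length 1 is the identity. One of length $k\ge2$ performs a step, applies a rewired transform to each word, and concatenates the results, minus first. It is a linear bijection $\mathbf x\mapsto\mathbf u$.

The transform is *RSP* if every step pairs only neighboring positions and keeps both words in their natural order. Such a step is a seminal step performed after inserting a shortened symbol next to each '$-$' bit and a punctured symbol next to each '$+$' bit.

A code consists of a transform and an information set $\mathcal A$. Each $u_i$ with $i\notin\mathcal A$ is a fixed function of the preceding bits. The SC decoder estimates the information bits in order. It uses the posterior probabilities under a uniform prior on $\mathbf u$, and breaks ties by fair coins. These probabilities are computed by the two usual likelihood-ratio rules, applied once for each pair.

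### B. The '$-$' and '$+$' Operations

Let $\mathbf X$ be uniform, and let $\mathbf Y$ result from passing its bits through independent BMS channels. A step gives the minus word independent BMS channels. Once the minus word is known, the same is true of the plus word.

An unpaired position keeps its channel. A pair with conditional entropies $x,y$ yields entropies $h^-,h^+$ that satisfy
$$h^-+h^+=x+y,\qquad xy\le h^+\le\min\{x,y\}.\tag{1}$$
The lower bound is the extremal property of the BEC [16, Theorem 4.141], and it is an equality for erasure channels. At the end of the recursion we obtain $H_i=H(U_i|U^{i-1},\mathbf Y)$.

### C. Shortening and Puncturing

Following [1], let $\mathtt S$ and $\mathtt P$ denote the distributions of a shortened and a punctured position. They are equivalent to $\mathrm{BEC}(0)$ and $\mathrm{BEC}(1)$.

**Lemma 3.** *Assign $\mathtt S$ or $\mathtt P$ to all but $M$ inputs of a rewired transform of length $N$. Up to equivalence, its output distributions are those of a rewired transform of the remaining $M$ inputs, together with $N-M$ copies of $\mathtt S$ or $\mathtt P$. If the first transform is RSP, so is the second.*

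*Proof:* We use the operation tables of [1, Section III]. Pairing $A$ with $\mathtt S$ sends $A$ to the minus word and $\mathtt S$ to the plus word. Pairing $A$ with $\mathtt P$ sends $\mathtt P$ to the minus word and $A$ to the plus word. Thus $A$ acts as an unpaired position. Two special distributions yield two special distributions. The lemma follows by induction, omitting any step in which one word receives only special distributions. ∎

Consider a mother code decoded with log-likelihood ratios $\infty$ and $0$ at the special positions. Its decoder performs the computations of the shorter transform, up to signs given by earlier decisions. The $\mathtt S$ outputs are determined by earlier bits, and the $\mathtt P$ outputs are frozen. Hence Theorem 1 covers every pattern, with $M$ the transmitted length.

## III. Entropy and Rate

Throughout,
$$a=\tfrac{13}{18}=1-\tfrac1{3.6},\qquad d(z)=\min\{z,1-z\},\qquad v(z)=z(1-z).$$
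For $s,t\ge0$, let $\Gamma(s,t)=(s^a+t^a)^{1/a}$. This function is increasing, concave, and homogeneous of degree one, and therefore superadditive.

### A. The Effect of One Step

**Lemma 4.** *There is a concave function $g$ on $[0,1]$ with a Lipschitz derivative, zero at the endpoints and positive between them, such that for all $x,y\in[0,1]$,*
$$\Gamma\big(g(xy),\,g(x+y-xy)\big)\ge g(x)+g(y).\tag{2}$$

*Proof:* See Appendix A. ∎

The ratio $g/d$ is bounded above and below by positive constants. For a word with entropies $h_i$, let
$$G=\sum_i g(h_i),\qquad D=\sum_i d(h_i).$$
The subscripts $-$ and $+$ will refer to the two words produced by a step.

**Lemma 5.** *There is a constant $C_1\ge1$, with $g\le C_1d$, such that every step satisfies*
$$G^a\le G_-^a+G_+^a,\tag{3}$$
$$G\le G_-+C_1D_+,\qquad G\le G_++C_1D_-,\tag{4}$$
$$1+8D\le(1+8D_-)(1+8D_+).\tag{5}$$

*Proof:* Consider a pair as in (1). The quantity $\Gamma(g(h^+),g(h^-))$ is concave in $h^+$. It is at least $g(x)+g(y)$ at $h^+=xy$, by (2), and also at $h^+=\min\{x,y\}$. The same bound therefore holds in between. Superadditivity of $\Gamma$ gives (3).

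Let $L$ be the Lipschitz constant of $g'$. Then
$$g(x)+g(y)-g(h^+)-g(h^-)\le L(x-h^+)(y-h^+)\le L\,v(x)v(y).$$
Both $h^\pm$ lie in $[xy,\,1-(1-x)(1-y)]$, so $d(h^\pm)\ge v(x)v(y)$. Summing gives (4).

For (5), write $d^\pm=d(h^\pm)$. It suffices to prove, for each pair,
$$d(x)+d(y)-d^+-d^-\le8d^+d^-.\tag{6}$$
This is a lower bound on $(1+8d^+)(1+8d^-)$, which is log-concave in $h^+$. It is trivial at $h^+=\min\{x,y\}$, so we need only check $h^+=xy$. By symmetry there are two cases.

- If $x\le\frac12\le y$, the left side of (6) is $2x(1-y)\le8xy(1-x)(1-y)$.
- If $x,y\le\frac12$, the left side is zero unless $h^->\frac12$. In that event it equals $2xy-(1-2x)(1-2y)\le2d^+$, while $d^-\ge\frac14$. ∎

### B. From Entropies to Rates

We measure the failure of a transform to polarize by
$$J=\sum_i d(H_i).$$

**Lemma 6.** *Let each of $W_0,\dots,W_{M-1}$ be an erasure channel or a binary symmetric channel, with $M\ge2$. If SC decoding succeeds with probability at least $p>0$, then*
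$$\sum_iI(W_i)-|\mathcal A|\ge J-C_p\sqrt M\log M,$$
*where $C_p$ depends only on $p$.*

*Proof:* The left side equals
$$\sum_{i\notin\mathcal A}(1-H_i)-\sum_{i\in\mathcal A}H_i\ \ge\ J-2\sum_{i\in\mathcal A}H_i .$$
We bound the last sum.

Let $\omega$ be the vector of tie-breaking coins. For $\mathbf x\in\{0,1\}^M$, let $\mathcal G_{\mathbf x}$ be the set of $(\mathbf y,\omega)$ for which each information bit is decided correctly when the true preceding bits are supplied. By linearity and channel symmetry, the probability of $\mathcal G_{\mathbf x}$ given $\mathbf X=\mathbf x$ does not depend on $\mathbf x$. It is therefore at least $p$.

Given $\mathbf x$, let $r$ be the Hamming distance from $(\mathbf Y,\omega)$ to $\mathcal G_{\mathbf x}$. It is a 1-Lipschitz function of at most $2M$ independent variables, so $\operatorname{Var}r\le M$ by the Efron–Stein inequality. Since $\Pr(r=0)\ge p$, we get $\mathbb E\,r\le\sqrt{M/p}$.

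Now let $\mathbf X$ be uniform, and let $Q$ list the changes that lead to a nearest point of $\mathcal G_{\mathbf X}$. Then $H(Q)=O(\sqrt{M/p}\,\log M)$. For $i\in\mathcal A$, the bit $U_i$ is a function of $(U^{i-1},\mathbf Y,\omega,Q)$. Hence
$$\sum_{i\in\mathcal A}H_i=\sum_{i\in\mathcal A}I(U_i;Q\,|\,U^{i-1},\mathbf Y,\omega)\le H(Q).\qquad∎$$

## IV. The Lower Bound

Theorem 1 follows from a more general statement, in which the channels need not be identical.

**Theorem 7.** *There is an absolute constant $c>0$ such that every rewired transform, applied to any independent BMS channels, satisfies*
$$J\ge c\min\{D,\,D^{13/18}\}.$$

*Proof:* Applying (5) recursively gives $1+8D\le\prod_i(1+8d(H_i))$. Therefore
$$J\ge\tfrac18\ln(1+8D)\ge\tfrac14\min\{D,1\}.\tag{7}$$
Since $G$ and $D$ are comparable, this settles the case $G<1$.

For $G\ge1$ we prove by induction on the length that $G^a\le8C_1J$. For length 1, $G^a\le G\le C_1J$. Otherwise $J=J_-+J_+$, and there are three cases.

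- If $G_-,G_+\ge1$, use (3) and the induction hypothesis.
- If $G_-,G_+<1$, then $G^a<2$ by (3). Also $D\ge1/C_1$, so $J\ge1/(4C_1)$ by (7).
- Otherwise, say $G_-\ge1>G_+$. The map $s\mapsto s^a$ has slope at most 1 on $[1,\infty)$. Thus (3), (4), and (7) give
$$G^a-G_-^a\le\min\{1,\,C_1D_+\}\le4C_1J_+ .$$
Add the induction hypothesis for the minus word. ∎

*Proof of Theorem 1:* If $W$ is an erasure channel, combine Theorem 7 with Lemma 6 and note that $a>\frac12$.

Any other BMS channel is a mixture of binary symmetric channels whose crossover probability is known to the receiver [16, Section 4.1]. This crossover probability lies in $(0,\frac12)$ with positive probability. Condition on the $M$ crossover probabilities.

With probability at least $p=(1-P_e)/2$, the conditional probability of success is at least $p$. By Chebyshev's inequality, for large $M$ one such realization also satisfies
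$$\sum_iI(W_i)\le MI(W)+O(\sqrt M),\qquad D=\Omega(M).$$
Apply Theorem 7 and Lemma 6 to that realization. ∎

## V. The Improvement on the Erasure Channel

Let $z^-=2z-z^2$ and $z^+=z^2$, and define $(T\phi)(z)=\phi(z^-)+\phi(z^+)$.

The proof of Theorem 2 has three stages. First, we extract from the best RSP transforms an exponent $\alpha$ and a function $F$ with $TF\ge2^\alpha F$. Random shortening forces $F(z)/z^\alpha$ to have a limit at zero. Second, we show that this rules out $TF=2^\alpha F$. Third, we show that the seminal transform pays for the difference at a positive fraction of its steps.

### A. The Best RSP Transforms

Let $\rho(z)=1/(2-\ln d(z))$, with $\rho(0)=\rho(1)=0$. This function is concave, and $\sqrt d\le2\rho\le1$. As $d(z)\to0$, we have $T\rho/\rho\to3/2$ and $T\sqrt d/\sqrt d\to\sqrt2$. So there is $z_*>0$ such that
$$T\rho\le1.55\rho\quad\text{and}\quad T\sqrt d\le1.55\sqrt d\qquad\text{when }d(z)\le z_*.\tag{8}$$

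Let $V(k,z)$ be the minimum of $\sum_i\rho(H_i)$ over all RSP transforms of $k$ copies of $\mathrm{BEC}(z)$, with $V(0,z)=0$. Exchanging the roles of '$-$' and '$+$' shows that $V(k,z)=V(k,1-z)$.

**Lemma 8.** *For $0<z'\le z<1$,*
$$V(k,z)\le V(k+1,z)\le V(k,z)+\tfrac12,\tag{9}$$
$$V(2k,z)\le V(k,z^-)+V(k,z^+),\tag{10}$$
$$V(k,z)\le V(\lceil kz/z'\rceil,z')+\sqrt k.\tag{11}$$

*Proof:* Splitting off one position gives the second inequality in (9). A seminal step gives (10).

The positions of any word depend on disjoint sets of inputs. Hence each $H_i$ is affine in each input erasure probability. By Jensen's inequality, replacing these probabilities by independent random values with the same means does not increase the expectation of $\sum_i\rho(H_i)$.

For the first inequality in (9), replace one input at random by 0 or 1 and apply Lemma 3.

For (11), start from an optimal transform for the right side. Replace each input by $z$ with probability $z'/z$, and by 0 otherwise. The number $K$ of unshortened inputs is binomial, with mean in $[k,k+1)$. By Lemma 3 and (9),
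$$V(\lceil kz/z'\rceil,z')\ge\mathbb E\,V(K,z)\ge V(k,z)-\tfrac12\mathbb E(k-K)^+\ge V(k,z)-\sqrt k.\qquad∎$$

Define
$$\alpha=\limsup_{k\to\infty}\frac{\ln V(k,\frac12)}{\ln k},\qquad\Lambda=2^\alpha .$$
Theorem 7 gives $\alpha\ge a$, so $\Lambda>1.64$. A direct computation gives $T\sqrt v\le\sqrt3\sqrt v$. Together with (8), this yields $T(\rho+L\sqrt v)\le1.8(\rho+L\sqrt v)$ for large $L$. Hence $\Lambda\le1.8$ and $\alpha<1$.

We use Valiron's theorem on proximate orders [17, Sections 2.3 and 7.4]. It states that if $\phi$ is positive and nondecreasing, with $\limsup\ln\phi(x)/\ln x=\alpha<\infty$, then $\limsup\phi/\ell=1$ for some regularly varying $\ell$ of index $\alpha$. In particular, $\ell(tx)/\ell(x)\to t^\alpha$ locally uniformly in $t>0$, and $\ell(x)=x^{\alpha+o(1)}$. Choose such an $\ell$ for $\phi(x)=V(\lfloor x\rfloor,\frac12)$, and set
$$F(z)=\limsup_{k\to\infty}V(k,z)/\ell(k).$$

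**Lemma 9.** *There is a constant $C$ such that for all $n$ and $z$,*
$$V(2^n,z)\le C\big(\ell(2^n)\sqrt{d(z)}+1.55^n\rho(z)\big).\tag{12}$$
*On $(0,1)$, the function $F$ is continuous and satisfies $0<F\le2$, $F(z)=F(1-z)$, and $TF\ge\Lambda F$. Moreover, $F(z)/z^\alpha$ has a finite positive limit as $z\to0$.*

*Proof:* By symmetry, (9), and (11), we have $V(k,z)\le V(2k,\frac12)+\sqrt k=O(\ell(k))$, uniformly in $z$. This gives (12) when $d(z)\ge z_*$.

Choose $n_0$ such that $\ell(2^{n+1})\ge1.55\,\ell(2^n)$ for $n\ge n_0$. For $n\le n_0$, (12) follows from $V(2^n,z)\le2^n\rho(z)$. The remaining cases follow by induction from (8) and (10).

Symmetry of $F$ is immediate, and (9) and (10) give $TF\ge\Lambda F$. By (11), $F(z)/z^\alpha$ is nonincreasing. By symmetry, $F(z)/(1-z)^\alpha$ is nondecreasing. Since $F(\frac12)=1$, these facts give continuity, the bounds $0<F\le2$, and a limit in $(0,\infty]$.

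It remains to show that the limit is finite. By (9) and (12), $F\le C'\sqrt d$. Let $y_j=1-\exp(-2^{-j})$, so that $y_{j+1}^-=y_j$ and $y_j\le2^{-j}$. The inequality $TF\ge\Lambda F$ gives
$$\Lambda^{j+1}F(y_{j+1})\le\Lambda^jF(y_j)+C'(\Lambda/2)^j .$$
Thus $\Lambda^jF(y_j)$ is bounded, and $y_j^\alpha\sim\Lambda^{-j}$. ∎

### B. Two Properties of the Seminal Recursion

**Lemma 10.** *Let $0<\alpha<1$. No function $\phi$ on $(0,1)$ satisfies all of $T\phi=2^\alpha\phi$, $\phi(z)=\phi(1-z)$, and $\lim_{z\to0}\phi(z)/z^\alpha=1$.*

*Proof:* See Appendix B. ∎

**Lemma 11.** *For every $z\in(0,1)$, the points reachable from $z$ by the maps $z\mapsto z^-$ and $z\mapsto z^+$ are dense in $(0,1)$.*

*Proof:* See Appendix C. ∎

### C. Proof of Theorem 2

*The seminal transform.* By Lemmas 9 and 10, there is $\eta>0$ for which the open set
$$\mathcal U=\{z:TF(z)>(1+\eta)\Lambda F(z)\}$$
is nonempty. Consider the Markov chain with $Z_0=\epsilon$ that moves from $z$ to $z^\pm$ with probability $F(z^\pm)/TF(z)$. Its paths of length $n$ correspond to the outputs of the seminal transform, and $Z_n$ is the entropy of the output.

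The function $\Phi=\sqrt d/F$ tends to infinity at both endpoints, because $\alpha>\frac12$. By (8),
$$\mathbb E[\Phi(Z_{j+1})\mid Z_j=z]=\frac{T\sqrt d(z)}{TF(z)}\le\frac{1.55}{\Lambda}\Phi(z)+O(1).$$
Hence $\limsup_j\mathbb E\,\Phi(Z_j)$ is bounded independently of $\epsilon$. In particular, some fixed compact $\mathcal K\subset(0,1)$ contains $Z_j$ with probability at least $\frac12$, for all large $j$.

By Lemma 11 and compactness, the chain started in $\mathcal K$ visits $\mathcal U$ within a bounded number of steps, with probability bounded away from zero. Let $\nu$ count the visits to $\mathcal U$ before time $n$. Then $\mathbb E\,\nu\ge2\theta n$ for large $n$, where $\theta>0$ does not depend on $\epsilon$. Since $\nu\le n$, we have $\Pr(\nu\ge\theta n)\ge\theta$. For a larger compact $\mathcal K'\subset(0,1)$, it follows that
$$\Pr(\nu\ge\theta n,\ Z_n\in\mathcal K')\ge\theta/2 .$$

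Each path in this event has probability
$$\frac{F(Z_n)}{F(\epsilon)}\prod_{j<n}\frac{F(Z_j)}{TF(Z_j)}\le\frac2{F(\epsilon)}\Lambda^{-n}(1+\eta)^{-\theta n}.$$
So there are $\Omega(\Lambda^n(1+\eta)^{\theta n})$ such paths, and each ends in $\mathcal K'$. Therefore $J=\Omega(N^{\alpha+\delta})$, where $\delta=\theta\log_2(1+\eta)>0$.

Define
$$1-1/\mu_1=\alpha+\delta/3,\qquad1-1/\mu_2=\alpha+2\delta/3 .$$
Then $3.6<\mu_1<\mu_2$, and Lemma 6 gives part (b).

*The RSP codes.* Let $\alpha'=\alpha+\delta/4$. By (12), there is a fixed $k\ge2$ such that $V(k,z)\le k^{\alpha'}\rho(z)$ for all $z$.

For $M=k^j$, divide the inputs into consecutive groups of size $k$. Run an optimal transform for $\epsilon$ on all groups simultaneously. This produces $k$ words of length $M/k$, each consisting of independent and identical erasure channels. Treat each word in the same way, using its own erasure probability.

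The resulting RSP transform has depth $O(\log M)$ and satisfies $\sum_i\rho(H_i)\le M^{\alpha'}$. For general $M$, first split the word into blocks according to the base-$k$ expansion of $M$, using steps without pairs. The depth remains $O(\log M)$, and the sum is $O(M^{\alpha'})$.

Take $\mathcal A=\{i:H_i\le M^{-2}\}$. The SC error probability is at most $1/M$. Moreover,
$$M(1-\epsilon)-|\mathcal A|\le\big|\{i:d(H_i)>M^{-2}\}\big|+1=O(M^{\alpha'}\log M).$$
This proves part (a). ∎

## Appendix

### A. Proof of Lemma 4

All numerical values below are evaluations of elementary functions at finitely many points.

*Step 1: Definition of $g$.* Writing $v=v(z)$, let
$$f=v^{3/4}-\tfrac38v,\qquad g_0(z)=\psi(v)=f^{1/a}.$$
With $w=\frac38v^{1/4}$, we have
$$\frac{v\psi'}{\psi}=\frac{3/4-w}{a(1-w)}.$$
This is positive and decreasing in $v$, and it equals 1 at $v_1=(4/15)^4<0.0051$. Consequently,
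$$\zeta(z)=\frac{zg_0'}{g_0}=\frac{v\psi'}{\psi}\cdot\frac{1-2z}{1-z}$$
decreases on $(0,\frac12]$ and is negative on $(\frac12,1)$. Since $\zeta(0.003)>1.002$, it equals 1 at some $z_0\in(0.003,0.006)$.

Let $g=g_0$ on $[z_0,1-z_0]$, and extend $g$ linearly to zero at both endpoints. Then $g\ge g_0$, and $g'$ is Lipschitz. On $[z_0,\frac12]$ both $\zeta$ and $g_0/z$ decrease, so $g$ is concave.

Furthermore, $g^a$ is concave as a function of $v$. This is clear where $g^a=f$. For $z<z_0$, its derivative with respect to $v$ is proportional to $z^{a-1}/(1-2z)$, which decreases.

*Step 2: Equal arguments.* We show that $Tf\ge1.65f$. Since $2^a<1.65$, this gives
$$\Gamma\big(g_0(z^+),g_0(z^-)\big)\ge2g_0(z).\tag{13}$$
Let $P=(z(1+z))^{3/4}+((1-z)(2-z))^{3/4}$. After division by $v^{3/4}$, the claim is
$$P-1.65\ge\tfrac38v^{1/4}(0.35-2v).\tag{14}$$

Both sides are concave in $v$. For the left side, put $\xi=1-2z$ and write $((1-\xi)(1-\xi/3))^{3/4}=\sum_nc_n\xi^n$. Differentiating gives
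$$6(n+1)c_{n+1}=(8n-6)c_n-(2n-5)c_{n-1}.$$
Thus $c_3=-1/108$ and $c_4=-1/96$. By induction, $c_n\le c_{n-1}/2<0$ for $n\ge4$. Hence $P=2(\frac34)^{3/4}\sum_kc_{2k}(1-4v)^k$ is concave in $v$.

The right side of (14) lies below its tangent at $v=t^4$, which is
$$\tfrac38\big[0.2625t+0.5t^5+(0.0875t^{-3}-2.5t)v\big].$$
On each interval below, it therefore suffices to compare $P-1.65$ with one tangent at the two endpoints. Entries are in units of $10^{-5}$.

| Range of $z$ | $t$ | Lower bounds on $P-1.65$ | Upper bounds on the tangent |
|---|---|---|---|
| $[0,\,0.02]$ | 0.31 | 3179, 4804 | 3106, 4695 |
| $[0.02,\,0.06]$ | 0.44 | 4804, 4591 | 4588, 4487 |
| $[0.06,\,0.1]$ | 0.52 | 4591, 3636 | 4399, 3545 |
| $[0.1,\,0.15]$ | 0.58 | 3636, 2190 | 3561, 2152 |
| $[0.15,\,0.2]$ | 0.62 | 2190, 742 | 2166, 724 |
| $[0.2,\,0.27]$ | 0.65 | 742, −1059 | 736, −1081 |
| $[0.27,\,0.5]$ | 0.68 | −1059, −3815 | −1088, −3908 |

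*Step 3: Reduction to $x,y\in[z_0,\frac12]$.* Put $q=v(x)v(y)$. The numbers $v(xy)$ and $v(x+y-xy)$ have sum $v(x)+v(y)-2q$ and product $q(q+x+y-2xy)$.

Suppose $x,y\le\frac12$, and reflect either or both about $\frac12$. The sum is unchanged and the product does not decrease. Since $g^a$ is concave in $v$, the left side of (2) does not decrease. We may therefore assume $x,y\le\frac12$.

The left side of (2) is concave in each variable, while the right side is affine in each variable on $[0,z_0]$. Equality holds if either variable is zero. Hence we may also assume $x,y\ge z_0$.

Write $x,y=m(1\pm\sqrt\tau)$, where $0.003<m\le\frac12$ and $0\le\tau<1$.

*Step 4: The right side.* Let $\varphi(z)=v(z)^{3/2}$ and $X=(1-2z)^2$. We claim that the coefficient of $X^k$ in $g_0+0.3\varphi$ is nonnegative for every $k\ge2$.

Let $e_j=\frac1{26}+\frac j4$ and $\Pi(e)=\prod_{i=1}^{k-2}(1-e/i)$. By two binomial expansions, $k(k-1)$ times the coefficient of $X^k$ in $g_0$ is $\sum_{j\ge0}w_j\Pi(e_j)$, where
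$$w_j=\binom{18/13}{j}\Big(-\frac38\Big)^j4^{-1-e_j}(1+e_j)e_j .$$
The corresponding quantity for $0.3\varphi$ is $0.028125\,\Pi(\frac12)$. Only $w_1$ is negative, and
$$w_0>0.00946,\qquad|w_1|<0.03235,\qquad w_2>0.00367 .$$
This settles $k=2$. For $k\ge3$ we use three estimates.

- We have $\Pi(e_1)^2\le1.21\,\Pi(e_0)\Pi(e_2)$. Indeed, the ratio is $\prod_i\big(1-\frac1{16(i-e_1)^2}\big)^{-1}$. Its first factor is below 1.141, and the remaining subtracted terms sum to less than 0.052. By the arithmetic-geometric mean inequality, $w_0\Pi(e_0)+w_1\Pi(e_1)\ge-0.0335\,\Pi(e_2)$.
- We have $\Pi(e_2)\le\frac{12}{13}\Pi(\frac12)$ and $\Pi(e_3)\ge0$.
- For $e>1$, $|1-e/i|\le(1-\frac1{2i})\max\{1,2(e-1)/i\}$, so $|\Pi(e)|\le\exp(2e-2)\Pi(\frac12)$. For $j\ge4$, the numbers $w_j\exp(2e_j-2)$ start below $6\cdot10^{-5}$ and have successive ratios below 0.62. Their sum is below 0.0002.

The claim follows, since $\frac{12}{13}(0.0335-0.0036)+0.0002<0.028125$.

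For fixed $m$, the sum $X(x)^k+X(y)^k$ is a polynomial in $\tau$ of degree $k$ with nonnegative coefficients. Hence the sum of $g_0+0.3\varphi$ at $x$ and $y$ is convex in $\tau\in[0,1]$, and lies below its chord.

Likewise, $\varphi(x)+\varphi(y)=\sum_kr_k\tau^k$ with $r_k\ge0$ for $k\ge2$. This falls below its chord by at most $\tau(1-\tau)\Delta(m)$, where
$$\Delta(m)=\sum_{k\ge2}(k-1)r_k=2\varphi(m)-\varphi(2m)+\tfrac m2\varphi'(2m).$$
Consequently,
$$g(x)+g(y)\le2(1-\tau)g_0(m)+\tau g_0(2m)+0.3\,\tau(1-\tau)\Delta(m).\tag{15}$$

*Step 5: The left side.* Let $A=g(xy)$ and $B=g(x+y-xy)$. Their arguments are $m^2(1-\tau)$ and $m^-+m^2\tau$. Let $\iota=1$ if $m>0.26$ and $\iota=0$ otherwise, and put $s=0.56\,\iota\,\tau(1-\tau)m^4$. Then
$$A\ge(1-\tau)g_0(m^+)+s,\qquad B\ge(1-\tau)g_0(m^-)+\tau g_0(2m)+s .$$

For $\iota=0$, this follows from the concavity of $g\ge g_0$. For $\iota=1$, let $\hat\psi$ equal $\psi$ on $[v_1,\frac14]$ and be linear on $[0,v_1]$, with $\hat\psi(0)=0$. It is concave, dominates $\psi$, and has slope at least $\psi'(\frac14)>0.56$. So $\hat\psi(v(z))$ has second derivative at most $-1.12$. It agrees with $g$ at both arguments, which lie in $[m-\frac14,\frac34]$. The two bounds follow.

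Let $\chi(t)=(1+t^a)^{5/13}-1$, which is concave and increasing. The partial derivative of $\Gamma(A,B)$ in $B$ is $1+\chi(A/B)$. Concavity of $g$ gives $A/B\ge(1-\tau)m/2$, so $\chi(A/B)\ge(1-\tau)\chi(m/2)$. Using concavity and superadditivity of $\Gamma$, and then (13),
$$\begin{aligned}\Gamma(A,B)&\ge\Gamma\big(A,B-\tau g_0(2m)\big)+\tau g_0(2m)\big(1+\chi(A/B)\big)\\&\ge2(1-\tau)g_0(m)+\tau g_0(2m)+\tau(1-\tau)\big[g_0(2m)\chi(\tfrac m2)+1.46\,\iota\,m^4\big].\end{aligned}$$

*Step 6: Comparison.* By (15), it remains to show that
$$0.3\Delta(m)\le g_0(2m)\chi(m/2)+1.46\,\iota\,m^4.\tag{16}$$
Since $\varphi''''=\frac9{16}v^{-5/2}$, Taylor's formula gives
$$\Delta(m)=\frac{3m^4}{64}\int_{-1}^1(1-|r|)^2(1+2|r|)\,v\big(m(1+r)\big)^{-5/2}\,\mathrm dr .$$
Hence $\Delta(m)/m^{3/2}$ is increasing and $\Delta(m)/m^4$ is convex. We also have
$$\Delta(0.1)=0.008,\quad\Delta(0.26)<0.0402,\quad\Delta(0.36)<0.0774,\quad\Delta(0.5)=0.25 .$$

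- Let $m\le0.26$. The ratio $0.3\Delta(m)/m^{3/2}$ is below 0.076 for $m\le0.1$, and below 0.091 throughout. By concavity in $t^a$, $\chi(m/2)\ge0.36(m/2)^a$. The function $0.36\,g_0(2m)(m/2)^am^{-3/2}$ is unimodal, since its derivative has the sign of $\zeta(2m)+a-\frac32$. At $m=0.003$, $0.1$, and $0.26$ it exceeds 0.083, 0.13, and 0.095, respectively. This gives (16).
- Let $0.26<m\le0.36$. Then $0.3\Delta(m)\le0.108m^{3/2}$, and $g_0(2m)\chi(m/2)\ge g_0(0.72)\chi(0.13)>0.01$. The function $0.01+1.46m^4-0.108m^{3/2}$ is positive at 0.26 and increasing thereafter.
- Let $0.36\le m\le0.5$. By convexity, $0.3\Delta(m)/m^4<1.39$. ∎

### B. Proof of Lemma 10

Suppose that $\phi$ exists, and let $\Lambda=2^\alpha\in(1,2)$. We continue $\phi$ analytically around the origin. Symmetry will remove a singularity from one sheet, and this will force the values on a sequence of further sheets to tend to zero.

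*Step 1: Continuation.* Let $\sigma(w)=1-\sqrt{1-w}$, the inverse of $z\mapsto z^-$, and let $\lambda(w)=-\ln(1-w)$. Then $\lambda(\sigma w)=\lambda(w)/2$. The equation for $\phi$ is
$$\phi(w)=\Lambda\phi(\sigma w)-\phi\big((\sigma w)^2\big).\tag{17}$$
Iterating and using the limit at zero gives
$$\phi(w)=\lambda(w)^\alpha-\sum_{j\ge1}\Lambda^{j-1}\phi\big((\sigma^jw)^2\big).\tag{18}$$

For complex $|w|<1$, we have $|\sigma^jw|\le\sigma^j(|w|)\le2^{-j}\lambda(|w|)$. On $|w|<r$, with the norm $\sup|\phi(w)|/|w|^\alpha$, the sum in (18) is therefore an operator of norm $O(r^\alpha)$.

Thus, for small $r$, (18) has a unique holomorphic solution $E$ of finite norm on the universal cover of $0<|w|<r$. On this cover, squaring doubles the argument, and $\sigma$ lifts through $\sigma w=w/(1+\sqrt{1-w})$. The same contraction on $(0,r)$ shows that $E=\phi$ there. The function $E$ satisfies (17), and
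$$|E(w)|/|w|^\alpha\to1\quad\text{as }|w|\to0,\text{ uniformly in }\arg w.\tag{19}$$

Equation (17) extends $E$ from radius $r$ to radius $2r-r^2$, and hence to the cover of the whole punctured unit disc. One more application extends it to the cover of $\Omega\setminus\{0\}$, where
$$\Omega=\{z^-:|z|<1\}=\{1-be^{i\vartheta}:0<b<2(1+\cos\vartheta)\}.$$
This region contains $(-3,1)$. It also contains every $w$ with $\operatorname{Re}w<1$ and $|1-w|\le2$.

*Step 2: Continuation past $-3$.* By symmetry and the identity theorem, $E(w)=E(1-w)$ on the principal sheet over the rectangle $0<\operatorname{Re}w<1$, $|\operatorname{Im}w|<1$.

For small $y>0$, apply the functional equation at $z=iy$, for which $z^-=y^2+2iy$. Then apply symmetry and (17) to the term at $z^-$. With $p=\sqrt{y^2+2iy}$, the result is
$$E(y^2e^{i\pi})=\Lambda E(iy)-\Lambda E(1-p)+E\big((1-p)^2\big).\tag{20}$$

We check that the three arguments on the right stay in $\Omega\setminus\{0\}$ for $0<y\le\sqrt3$. This is clear for $iy$. It holds for $1-p$ because $0<\arg p<\pi/4$ and $|p|\le21^{1/4}<3$.

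For the third argument, write $p=s+it$. From $s^2-t^2=s^2t^2=y^2\le3$ we obtain $t^2=s^2/(1+s^2)$, and then $s<2$ and $t^2<\frac45$. Put $q=s(2-s)\in(0,1]$. The number $1-(1-p)^2=p(2-p)$ has real part $q+t^2>0$. Its squared modulus is
$$q^2+t^2(4-2q)+t^4\le3.84+q^2-1.6q<4 .$$

Lifting the three paths to the cover, we see that the right side of (20) is real analytic beyond $y=\sqrt3$. Hence $x\mapsto E(xe^{i\pi})$ continues analytically past $x=3$.

*Step 3: The contradiction.* For $0<x<1$, let $E_n(x)=E(xe^{2\pi i2^n})$. The functional equation at $z=xe^{i\pi}$ reads
$$E_0(x^2)=\Lambda E(xe^{i\pi})-E\big((2x+x^2)e^{i\pi}\big).$$
By Step 2, $E_0$ extends holomorphically to a neighborhood of 1. The functional equation on the other sheets gives
$$E_{n+1}(x)=\Lambda E_n(\sqrt x)-E_n(2\sqrt x-x).\tag{21}$$

Put $f_n(\xi)=E_n(1-\xi)$. Then $f_{n+1}(\xi)=\Lambda f_n(\sigma\xi)-f_n((\sigma\xi)^2)$, so all the $f_n$ are holomorphic on one small disc $|\xi|\le r$. On this disc,
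$$f_{n+1}(0)=(\Lambda-1)f_n(0),\qquad\sup|f_{n+1}'|\le\big(\Lambda/2+O(r)\big)\sup|f_n'| .$$
For small $r$ both factors are below 1, so $E_n\to0$ on $(1-r,1)$.

By (21), convergence to zero on $(x_0,1)$ implies convergence to zero on $(x_0^2,1)$. Hence $E_n\to0$ on all of $(0,1)$, contradicting (19). ∎

### C. Proof of Lemma 11

Let $\mathcal O$ be the closure in $(0,1)$ of the reachable points. Recall that $\lambda(x)=-\ln(1-x)$ is doubled by the minus map.

Let $\Theta_0\subset\mathbb R/\mathbb Z$ be the set of limit points of $-\log_2x$ as $x\to0$ in $\mathcal O$. It is nonempty and compact, and squaring shows that $2\Theta_0\subset\Theta_0$. Since $\lambda(x)\sim x$, repeated minus steps show that
$$-\log_2\lambda(w)\bmod1\in\Theta_0\quad\Longrightarrow\quad w\in\mathcal O.\tag{22}$$
It thus suffices to prove that the nonempty compact set $\Theta=\bigcap_n2^n\Theta_0$ is the whole circle.

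Fix $\vartheta\in\Theta$ and a small $b>0$. For each $n$, choose $\vartheta_n\in\Theta_0$ with $2^n\vartheta_n=\vartheta$. By (22), there is $x_n\in\mathcal O$ with $-\log_2\lambda(x_n)\equiv\vartheta_n$ and $b\le2^n\lambda(x_n)<2b$. Expanding $x=1-e^{-\lambda}$ gives
$$-\log_2\big(x_n^{2^n}\big)\equiv\vartheta+\frac{2^n\lambda(x_n)}{2\ln2}+o(1)\pmod1 .$$

Along a subsequence, this converges to some $\vartheta'\in\vartheta+[b/(2\ln2),\,b/\ln2]$. For every fixed $j$, the points $x_n^{2^{n-j}}$ lie in $\mathcal O$ and tend to zero, which shows that $\vartheta'\in2^j\Theta_0$. Hence $\vartheta'\in\Theta$.

Since $b$ was arbitrary, every point of $\Theta$ is approached from the right by points of $\Theta$. The left endpoint of a complementary arc would violate this, so $\Theta$ is the whole circle. ∎
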